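# A short proof of the differential ratio 3/4 for first-fit-decreasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demange, Monnot and Paschos proved that first-fit-decreasing has differential approximation ratio exactly 3/4 for bin-packing. That is, when $n$ bins are available for $n$ items, it leaves unused at least three quarters as many bins as an optimal packing does. We give a short, self-contained proof by induction on $n$. Either the last item or the first bin can be deleted, or two direct counts add up to the required inequality. We then show that one further observation gives the same tight ratio for best-fit-decreasing.

## 1 Introduction

Consider an instance $I$ of a minimization problem and an algorithm $\mathtt{A}$ for it. Write $\beta(I)$ for the optimal value, $\omega(I)$ for the worst feasible value and $\lambda_{\mathtt{A}}(I)$ for the value found by $\mathtt{A}$. The *standard* approximation ratio $\lambda_{\mathtt{A}}(I)/\beta(I)$ compares the algorithm with the optimum alone. The *differential* ratio

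$$\delta_{\mathtt{A}}(I)=\frac{\omega(I)-\lambda_{\mathtt{A}}(I)}{\omega(I)-\beta(I)}$$

measures how much of the distance from the worst value to the best one the algorithm covers. We take it to be 1 when $\omega(I)=\beta(I)$, and write $\delta_{\mathtt{A}}$ for its infimum over all instances. A survey of this measure is given in [1].

## 2 Bin-packing and unused bins

An instance of bin-packing is a list $L$ of $n$ items with rational sizes in $(0,1]$. We use the same symbol for an item and its size. A *packing* partitions the items into non-empty bins, each of *load* (total size) at most 1, and the number of bins is to be minimized. The worst packing has $n$ bins. So, if an algorithm uses $\lambda$ bins and the optimum uses $\beta$, the differential ratio is at least 3/4 exactly when

$$4\lambda\le n+3\beta. \tag{1}$$

An asymptotic differential analysis of first-fit-decreasing (FFD) appears in [4]. Inequality (1) for FFD, together with its tightness, is the main theorem of Demange, Monnot and Paschos ([3], theorem 5). Their proof, the only one we know of, rests on three lemmata and a case analysis nested four levels deep. It removes up to three FFD-bins at a time and rearranges an optimal packing differently in each case. They also state the bound for best-fit-decreasing (BFD), leaving its proof to analogy.

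Our aim is to prove (1) without that case analysis. The key step is to delete the last item whenever it does not open a bin. We may then assume that the smallest item is refused by *every* earlier bin, which gives information on all bins at once. Unless the first bin belongs to an optimal packing, (1) turns out to be the sum of the two inequalities $2\lambda\le n$ and $2\lambda\le 3\beta$.

The individual tools are classical, and we prove all that we use. Shrinking a counterexample by deleting items or bins is a standard method for FFD (see [2]), and bins shared with an optimal packing are also deleted in [3]. Lemma 1 below is a simple case of the dominance criterion of Martello and Toth ([5]). The volume estimate in lemma 2 is familiar from proofs of Simchi-Levi's standard ratio 3/2 ([6]). Our contribution is the way they are combined to give (1).

## 3 The algorithms and preliminary results

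Both algorithms sort the list so that $x_1\ge\dots\ge x_n$ and place the items in this order. An item opens a new bin only if it fits in no existing one. Otherwise, among the bins in which it fits, FFD chooses the one opened first, and BFD chooses one of largest load, with ties broken arbitrarily. Both use $O(n^2)$ additions and comparisons, so they run in polynomial time. We number their bins $b_1,\dots,b_\lambda$ in order of opening.

**Remark 1.** If the last item, or a whole bin, is deleted from an FFD-packing, what remains is the FFD-packing of the remaining list. The same holds for BFD-packings. Indeed, the last item affects no earlier decision, and a choice among bins stays valid when a bin that was not chosen disappears. ∎

**Lemma 1.** *Let $n\ge3$ and $x_1+x_{n-1}+x_n>1$. Let $y$ be the first of $x_2,\dots,x_n$ such that $x_1+y\le1$. Put $p=\{x_1,y\}$, or $p=\{x_1\}$ if there is no such item. Then $p$ is a bin of some optimal packing.*

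**Proof.** Take an optimal packing. The two smallest items do not fit together with $x_1$, so $x_1$ has at most one companion. If it has a companion $z$, then $z\le y$, and we exchange $z$ and $y$. If it has none, we move $y$, when it exists, into the bin of $x_1$. No bin overflows and no bin is added. ∎

**Lemma 2.** *Consider a packing into $\lambda$ bins in which $x_n$ is alone in the last bin and fits in no other. If $x_1+x_n\le1$ and some bin holds at least three items, then (1) holds.*

**Proof.** Every bin but the last has load greater than $1-x_n\ge x_1$, and so holds at least two items. One of these bins holds at least three. Hence $\lambda\ge2$ and

$$n\ge 2(\lambda-2)+3+1=2\lambda. \tag{2}$$

Since three items share a bin, $x_n\le1/3$. So each of the first $\lambda-2$ bins has load greater than $2/3$, while the last two together have load greater than 1. The total load is at most $\beta$, which gives $3\beta>2(\lambda-2)+3=2\lambda-1$. By integrality,

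$$3\beta\ge2\lambda. \tag{3}$$

The sum of (2) and (3) is (1). ∎

## 4 First-fit-decreasing and best-fit-decreasing

**Theorem 1.** *FFD satisfies (1) on every list, so $\delta_{\mathtt{FFD}}\ge3/4$. This bound is attained.*

**Proof.** We use induction on $n$. For $n\le2$ we have $\lambda=\beta\le n$, and (1) holds. Let $n\ge3$.

**Case 1: $x_n$ does not open a bin.** Delete $x_n$. This leaves $\lambda$ unchanged and increases neither $n$ nor $\beta$, so (1) follows by induction.

**Case 2: $x_n$ opens a bin and $x_1+x_{n-1}+x_n>1$.** FFD adds to $x_1$ the first item that fits with it, if there is one, and there is no room for a third item. So $b_1$ is the bin $p$ of lemma 1 and belongs to an optimal packing. Deleting its items lowers $n$ and $\beta$ by at least 1 each and, by remark 1, lowers $\lambda$ by exactly 1. By induction, $4(\lambda-1)\le(n-1)+3(\beta-1)$, which is (1).

**Case 3: $x_n$ opens a bin and $x_1+x_{n-1}+x_n\le1$.** The bin containing $x_{n-1}$ refused $x_n$, so its load exceeds $1-x_n\ge x_1+x_{n-1}$. It therefore holds at least three items, and lemma 2 gives (1).

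For tightness, take the familiar list $L=(0.4,\,0.4,\,0.3,\,0.3,\,0.3,\,0.3)$. FFD builds the three bins $\{0.4,0.4\}$, $\{0.3,0.3,0.3\}$ and $\{0.3\}$, whereas two bins of the form $\{0.4,0.3,0.3\}$ are optimal. Thus $\delta_{\mathtt{FFD}}(L)=(6-3)/(6-2)=3/4$. ∎

**Theorem 2.** *BFD satisfies (1) on every list, however ties are broken, so $\delta_{\mathtt{BFD}}\ge3/4$. This bound is attained.*

**Proof.** Apply the same induction to all BFD-packings. The base, cases 1 and 3 and the tight list are unchanged. So is case 2 when the item $y$ of lemma 1 does not exist.

Suppose that we are in case 2 and $y$ exists. When $y$ arrives, $b_1=\{x_1\}$ has room for it. So BFD puts $y$ into a bin $b$ whose current load is at least $x_1$.

**Subcase 2.1: $b$ held a single item $x'$.** Then $x'$ has the same size as $x_1$, so no third item can join $b$. Exchanging $x_1$ and $x'$ in the packing of lemma 1 gives an optimal packing that contains $b=\{x',y\}$. Delete $b$ and conclude as in case 2.

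**Subcase 2.2: $b$ held at least two items.** Then $b$ ends with at least three items. Moreover $x_n$ opens a bin and $x_1+x_n\le x_1+y\le1$, so lemma 2 gives (1). ∎

## 5 Conclusions

The ratio 3/4 for FFD needs only one exchange of two items, one count of items and one estimate of volume. Cases 1 and 3 use only that a bin is never opened needlessly. The rule for choosing among existing bins matters only in case 2.

Some property of that rule is indispensable. On the list $(0.7,\,0.6,\,0.3,\,0.2,\,0.2)$, placing each item in the *least* loaded existing bin that can take it uses three bins where two suffice. The differential ratio is then only $2/3$.
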